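\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\pu}{\pi_{\mathrm u}}
\newcommand{\csrt}{c^{\mathrm{ne}}_{\mathrm{srt}}}
\newcommand{\cprt}{c^{\mathrm{ne}}_{\mathrm{prt}}}
\newcommand{\ccb}{c^{\mathrm{ne}}_{\mathrm{cb}}}
\newcommand{\copt}{c_{\mathrm{opt}}}
\newcommand{\gb}{\overline g}
\newcommand{\vb}{\overline v}
\newcommand{\A}{\mathcal A}

\begin{document}
\title{Sharp Conditions for Over-Investment in Contract-Based Photovoltaic Panel Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares the photovoltaic capacity built under a contract-based panel market with the socially optimal capacity, in the model of Davoudi, Qin, and Lin. Those authors proved over-investment to first order in buyers' solar premiums, provided that the density of solar generation is flat up to a sufficiently small relative error $\delta$. We compare the two capacities for bounded premiums of any size. Investors are risk neutral, operation periods are identically distributed, and solar output valued at the utility rate more than covers its cost. We show that contract-based capacity is at least the optimum for every premium distribution when $\delta\le3-2\sqrt2$, and that this constant cannot be increased. We then replace flatness by a regularity condition that all log-concave densities satisfy. Under this condition, the ordering holds for every premium distribution if and only if an explicit elasticity $e_0$ is at least one. If $e_0<1$, the contract-based market builds at least the fraction $2\sqrt{e_0}/(1+\sqrt{e_0})$ of the optimum, and this fraction is the best possible in the regular class. We also show that the ordering reverses at high investment costs, under a concavity condition on buyers' demand. The flatness result extends to time-varying load and generation with a common utility price.
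\end{abstract}

\section{Introduction}
Distributed photovoltaic (PV) panels are installed by many small investors, and the capacity they build depends on how solar output is sold. Davoudi, Qin, and Lin~\cite{DQL} modeled this dependence for buyers who are willing to pay heterogeneous premiums for solar energy. They studied a single-product real-time market (\texttt{srt}), a product-differentiated real-time market (\texttt{prt}), and a contract-based market (\texttt{cb}) in which buyers rent panel capacity before generation is known.

Their main theorem \cite[Thm.~1]{DQL} shows that the equilibrium capacities and the social optimum satisfy
\begin{equation}\label{eq:known}
\csrt\le\cprt=\copt,\qquad \csrt\le\ccb,
\end{equation}
with equality throughout when all premiums vanish. The remaining comparison, between $\ccb$ and $\copt$, is obtained there only asymptotically. If the premiums are scaled by $\epsilon$ and the relevant part of the generation density is sufficiently flat, then $\ccb-\copt\ge\beta\epsilon-O(\epsilon^2)$ for some $\beta>0$. The authors note that no general ordering is available. Their experiments show over-investment with large premiums and non-flat densities, and a reversal at very high costs. This leads to the question studied here: \emph{When does the contract-based market over-invest, whatever the size and distribution of the premiums?}

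\subsection{Organization and Contributions}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:main} states the comparisons. Extensions and examples follow in Sections~\ref{sec:ext} and~\ref{sec:ex}, and the proofs are in the appendices. We work with risk-neutral investors, identically distributed periods, and bounded premiums. Items (a)--(c) below also assume, as \cite{DQL} does, that investment is profitable at the utility rate.
\begin{enumerate}
\item[(a)] We give conditions on the generation density alone under which $\copt\le\ccb$ for every premium distribution, with an explicit lower bound on the gap (Theorem~\ref{thm:general}).
\item[(b)] We remove the small-premium restriction from \cite[Thm.~1]{DQL}. The flatness tolerance $\delta=3-2\sqrt2\approx0.17$ suffices for all premium distributions, and no larger tolerance does (Theorem~\ref{thm:flat}).
\item[(c)] For regular densities, which include the log-concave ones, we give a necessary and sufficient condition for $\copt\le\ccb$ to hold for all premium distributions. When it fails, we determine the worst ratio $\ccb/\copt$ over regular instances (Theorem~\ref{thm:regular}).
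\item[(d)] For premium distributions with a positive density, we show that $\ccb-\copt$ integrates to zero over the investment cost. Under a concavity condition on demand, $\ccb\le\copt$ at high costs (Theorem~\ref{thm:high}).
\end{enumerate}

\subsection{Related Literature}
The closest work is \cite{DQL}, from which we take the model, the equilibrium equations, and \eqref{eq:known}. We know of no later improvement of its comparison between $\ccb$ and $\copt$. In other models, Borenstein and Holland~\cite{BH} studied how time-invariant retail prices distort generation capacity, and the inventory literature has shown that pooling can raise optimal stock~\cite{GM,YS}. Our regularity condition is that of Myerson~\cite{Myerson}, applied to a transform of solar generation.

Our proofs view the two markets as the areas of two planar regions related by a change of coordinates. The same change of coordinates defines the Orlicz--Lorentz functionals of Montgomery-Smith~\cite{MS}, whose Lemma~5.3.1 characterizes when such a functional is bounded by a constant multiple of the $L_1$ norm. Ordering two capacities requires the constant to be exactly one, and Lemma~\ref{lem:area} below gives a sufficient condition for this. The last step of its proof is related to the comparison of distorted expectations with expectiles in Delbaen~\cite{Delbaen}. We also use the classical monotonicity of Lorentz norms~\cite{Hunt}, whose short proof we include.

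\section{Investment and Market Model}\label{sec:model}
\subsection{Model Elements}
A unit of panel capacity costs $\pi_0$, and a factor $\widetilde T$ converts revenue per operation period into lifetime present value. We write $p:=\pi_0/\widetilde T$. Investors are infinitesimal and enter until the expected revenue per unit of capacity and per period equals $p$.

A unit of capacity generates a random amount $G\in[0,\gb]$ in a period. Its density $f$ is positive and continuously differentiable on $(0,\gb)$. Define
\begin{equation}\label{eq:M}
M(g):=\E[G\,\ind\{G\le g\}],\qquad e(g):=\frac{g^2f(g)}{M(g)}.
\end{equation}
Thus $e=gM'/M$ is the elasticity of $M$.

There is a unit mass of buyers, each with load $L$. The utility sells energy at price $\pu>0$. A buyer with \emph{solar premium} $v$ values a unit of solar energy at $\pu+v$. Let $V\ge0$ be the premium of a random buyer, and set
\[
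W:=\pu+V,\qquad Q(t):=\Prob(W>t).
\]
We allow any bounded distribution of $V$. We call it \emph{smooth} if it has a density on some interval $[0,\vb]$ that is bounded away from zero, as assumed in \cite{DQL}. Our positive results therefore cover the instances of \cite{DQL}, and our counterexamples will be such instances.

Except in Section~\ref{sec:high}, we make the profitability assumption of \cite{DQL}:
\begin{equation}\label{eq:profit}
p<\pu\E[G].
\end{equation}

\subsection{Equilibrium Conditions}
The following equations restate \cite[Lemma~4 and Prop.~1]{DQL}. We recall their derivation, which does not need $V$ to be smooth.

In the single-product market with capacity $c$, the price is $\pu$ if $cG\le L$ and zero otherwise. Hence
\begin{equation}\label{eq:srt}
\csrt=c_0:=L/g_0,\qquad\text{where } \pu M(g_0)=p.
\end{equation}
By \eqref{eq:profit}, $g_0\in(0,\gb)$. We write $e_0:=e(g_0)$.

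In the product-differentiated market, the price exceeds $t$ when $cG<LQ(t)$. Integrating over $t$ gives the expected revenue per unit of capacity,
\begin{equation}\label{eq:R}
R(c):=\int_0^\infty M\big(LQ(t)/c\big)\,\dd t .
\end{equation}
Up to an additive constant, social welfare per period is $\int_0^\infty\E\min\{cG,LQ(t)\}\,\dd t-pc$, whose derivative is $R(c)-p$. The function $R$ is continuous and nonincreasing. It decreases strictly to zero on $[L/\gb,\infty)$, and $R(c_0)\ge p$. Therefore $\cprt=\copt\ge c_0$ is the unique solution of
\begin{equation}\label{eq:opt}
R(c)=p .
\end{equation}

In the contract-based market, entry sets the rental price to $p$. A buyer with value $t\ge\pu$ rents the capacity $x$ that maximizes $t\,\E\min\{xG,L\}-px$, so $tM(L/x)=p$. Denoting this demand by $D(t)$, we have
\begin{equation}\label{eq:cb}
D(t)=\frac{L}{M^{-1}(p/t)},\qquad \ccb=\E[D(W)].
\end{equation}
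Note that $D(\pu)=c_0$ and $D'(\pu)=c_0/(e_0\pu)$.

\section{Comparison of Equilibrium Panel Capacities}\label{sec:main}
\subsection{Over-Investment at Every Premium Level}
Let $S(x):=\Prob(D(W)>x)$ be the fraction of buyers who rent more than $x$. For $a\ge1$, define the Lorentz norm
\begin{equation}\label{eq:Lambda}
\Lambda_a:=\Big(\int_0^\infty a\,x^{a-1}S(x)^a\,\dd x\Big)^{1/a}.
\end{equation}
In particular, $\Lambda_1=\ccb$. For $K\ge1$, we call a positive function $N$ \emph{$K$-almost increasing} if $N(g)\le KN(g')$ whenever $g\le g'$.

\begin{theorem}[Over-investment for all premiums]\label{thm:general}
Assume \eqref{eq:profit}, and let $a,K\ge1$. Suppose that $e(g)\ge aK$ on $(0,g_0]$ and that at least one of the functions
\[
N_+(g):=g^{2-a}f(g),\qquad N_-(g):=\frac{M(g)^2}{g^{2+a}f(g)}
\]
is $K$-almost increasing on $(0,g_0]$. Then, for every bounded premium distribution,
\begin{equation}\label{eq:chain}
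\csrt\le\cprt=\copt\le\Lambda_a\le\ccb .
\end{equation}
The last inequality is strict if $a>1$ and $V$ is not constant.
\end{theorem}

The hypotheses do not involve the premiums. For example, they hold with $a=K=1$ whenever $gf(g)$ is nondecreasing on $(0,g_0]$, since $M$ is then convex there.

\subsection{The Sharp Flatness Tolerance}
The flatness condition of \cite{DQL} asks that, for some $r_0>0$,
\begin{equation}\label{eq:flat}
(1-\delta)r_0\le f(g)\le(1+\delta)r_0,\qquad 0<g\le g_0 .
\end{equation}

\begin{theorem}[Nearly flat densities]\label{thm:flat}
Assume \eqref{eq:profit}, and let $\delta^\star:=3-2\sqrt2$.
\begin{enumerate}
\item \emph{Sufficiency}: If \eqref{eq:flat} holds with $0\le\delta\le\delta^\star$, then \eqref{eq:chain} holds for every bounded premium distribution, with
\[
a=2\Big(\frac{1-\delta}{1+\delta}\Big)^2 .
\]
If moreover $\delta<\delta^\star$ and $V$ is not constant, then $\copt<\ccb$.
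\item \emph{Size of the gap}: Suppose that \eqref{eq:flat} holds with $\delta<\delta^\star$, and let $V=\epsilon\widetilde V$ for a bounded nonconstant $\widetilde V\ge0$. As $\epsilon\to0$, the lower bound $\Lambda_1-\Lambda_a$ on $\ccb-\copt$ equals $\beta\epsilon+O(\epsilon^2)$, where
\[
\beta=\frac{c_0}{e_0\pu}\int_0^\infty\!\big[\Prob(\widetilde V>v)-\Prob(\widetilde V>v)^a\big]\dd v>0 .
\]
\item \emph{Sharpness}: For every $\delta>\delta^\star$, there is an instance satisfying \eqref{eq:profit} and \eqref{eq:flat}, with $f\in C^\infty[0,\gb]$ and a smooth premium distribution, in which $\ccb<\copt$.
\end{enumerate}
\end{theorem}

Part~1 orders the capacities for every $\epsilon>0$, with no remainder term. Part~2 shows that it contains the first-order estimate of \cite[Thm.~1]{DQL}. Part~3 does not contradict that estimate, in which the density is held fixed as $\epsilon\to0$.

\subsection{An Exact Threshold for Regular Densities}
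Flatness excludes many standard distributions, including all those whose density vanishes at zero. We next replace it by a shape condition.

\begin{definition}[Regular generation]
Generation is \emph{regular} if $M(g)^2/(g^3f(g))$ is nondecreasing on $(0,g_0]$.
\end{definition}

At $g=L/D(t)$, this ratio equals $pD'(t)/L$. Regularity therefore says that a buyer's capacity demand is concave in the buyer's value. Equivalently, $1/M(L/x)$ is convex for $x\ge c_0$, which is Myerson's condition for $L/G$ under the size-biased law of $G$.

\begin{lemma}[Log-concave densities]\label{lem:lc}
If $f$ is log-concave on $(0,\gb)$, then generation is regular.
\end{lemma}

\begin{theorem}[Elasticity threshold]\label{thm:regular}
Assume \eqref{eq:profit}.
\begin{enumerate}
\item \emph{Necessity}: If $e_0<1$, then for every $\vb>0$ there is a smooth premium distribution on $[0,\vb]$ with $\ccb<\copt$. Regularity is not needed here.
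\item \emph{Sufficiency}: If generation is regular and $e_0\ge1$, then $\copt\le\ccb$ for every bounded premium distribution. The inequality is strict if $e_0>1$ and $V$ is not constant.
\item \emph{Worst case below the threshold}: If generation is regular and $e_0<1$, then, for every bounded premium distribution,
\begin{equation}\label{eq:ratio}
\frac{\ccb}{\copt}\ge\frac{2\sqrt{e_0}}{1+\sqrt{e_0}} .
\end{equation}
For each $e_0\in(0,1)$, the right side is the infimum of $\ccb/\copt$ over regular instances with that elasticity and a smooth premium distribution.
\end{enumerate}
\end{theorem}

The threshold has a direct economic meaning. Total seller revenue per period in the single-product market is $\pu cM(L/c)$, and its derivative at $\csrt$ is $p(1-e_0)$. Under regularity, contracts thus build at least the optimum for all buyer populations exactly when a marginal panel adds nothing to, or lowers, total revenue at the single-product equilibrium. This test needs no information about premiums.

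\subsection{Reversal at High Investment Costs}\label{sec:high}
We now drop \eqref{eq:profit} and take $V$ to be smooth. Let $w:[0,1]\to[\pu,\pu+\vb]$ be the inverse of $Q$, which is the buyers' inverse demand curve. Allowing for zero investment, the capacities at any $p>0$ are
\begin{align}
\copt(p)&=\sup\{c>0:R(c)>p\},\label{eq:optall}\\
\ccb(p)&=\int_0^\infty Q\big(p/M(L/x)\big)\,\dd x,\label{eq:cball}
\end{align}
where $\sup\emptyset=0$. The second formula holds because, apart from a null set of ties, a buyer rents more than $x$ exactly when $WM(L/x)>p$.

\begin{theorem}[Dependence on the investment cost]\label{thm:high}
Let the premium distribution be smooth.
\begin{enumerate}
\item \emph{Balance}: $\int_0^\infty\ccb(p)\,\dd p=\int_0^\infty\copt(p)\,\dd p=L\,\E[W]$.
\item \emph{Reversal}: Suppose that $q\,w(q)$ is concave and nondecreasing on $[0,q^\star]$ for some $q^\star\in(0,1]$. Then $\ccb(p)\le\copt(p)$ whenever $\copt(p)<q^\star L/\gb$.
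\end{enumerate}
\end{theorem}

By part~1, over-investment on one range of costs must be offset by under-investment on another. Part~2 needs no shape condition on $f$, and it concerns costs at which \eqref{eq:profit} fails. A suitable $q^\star$ exists whenever the premium density is continuously differentiable on $[0,\vb]$. Indeed, at $q=0$ the first two derivatives of $q\,w(q)$ are $w(0)>0$ and $2w'(0)<0$. The result is consistent with the reversal seen in the experiments of \cite{DQL}.

\section{Extensions}\label{sec:ext}
Suppose that the periods $\tau=1,\dots,T$ have different loads $L_\tau$ and generation $G_\tau$, and that one contract covers all of them. As in \cite{DQL}, each density $f_\tau$ is continuous on its support $[0,\gb_\tau]$ and positive in the interior. Set $L=1$ and define
\begin{equation}\label{eq:agg}
f(g):=\frac1T\sum_{\tau=1}^TL_\tau^2f_\tau(L_\tau g),\quad M(g):=\int_0^g xf(x)\,\dd x .
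\end{equation}
Condition \eqref{eq:flat} for this $f$ is the aggregate density condition of \cite[Thm.~2]{DQL}.

\begin{corollary}[Heterogeneous operation periods]\label{cor:tv}
Suppose that the utility price is the same in all periods and that $p<\pu\sum_\tau\E[G_\tau]/T$. Then Theorem~\ref{thm:general} and part~1 of Theorem~\ref{thm:flat} hold with $f$ and $M$ given by \eqref{eq:agg}.
\end{corollary}

We do not treat utility prices that vary across periods, which the first-order result \cite[Thm.~2]{DQL} allows.

\begin{remark}[Risk-averse investors]
For identically distributed periods, \cite[Lemma~5]{DQL} shows that its conditional value-at-risk penalty weakly lowers the product-differentiated capacity and leaves the contract-based capacity unchanged. Wherever we prove $\copt\le\ccb$ in that setting, $\copt$ therefore also lies between the two risk-adjusted capacities.
\end{remark}

\section{Examples}\label{sec:ex}
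\emph{Uniform generation.} Let $f\equiv r_0$ on $(0,g_0]$. Then $M(g)=r_0g^2/2$ there, and $D(t)^2=r_0L^2t/(2p)$. Equation \eqref{eq:opt} gives
\[
\copt^2=\frac{r_0L^2}{2p}\int_0^\infty Q(t)^2\,\dd t=\Lambda_2^2 .
\]
Hence the bound $\copt\le\Lambda_a$ of Theorem~\ref{thm:flat} is an equality at $\delta=0$. If $V$ is uniform on $[0,\pu]$, then $\copt=\sqrt{4/3}\,c_0\approx1.155\,c_0$ and $\ccb=\frac23(2\sqrt2-1)c_0\approx1.219\,c_0$.

\emph{Beta generation.} The density $f(g)=6g(1-g)$ on $[0,1]$ is log-concave, but it violates \eqref{eq:flat} for every $\delta<1$. Here $M(g)=2g^3-\frac32g^4$ and $e(g)=12(1-g)/(4-3g)$, so $e_0\ge1$ exactly when $g_0\le8/9$. By Theorem~\ref{thm:regular}, under \eqref{eq:profit} we have $\copt\le\ccb$ for all premium distributions if and only if
\[
\frac{\pi_0}{\widetilde T\pu\E[G]}\le\frac{2048}{2187}\approx0.936 .
\]

\section{Concluding Remarks}
When investment is profitable at the utility rate, over-investment under panel contracts does not depend on premiums being small. It occurs, at least weakly, for every bounded premium distribution if the generation density is flat within $3-2\sqrt2$, or if it is regular with $e_0\ge1$. Both thresholds are sharp. Two questions remain open: an exact criterion for densities that are not regular, and a comparison at all premium levels when the utility price varies over time.

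\appendices

\section{An Area Inequality and Its Link to the Markets}
A \emph{scale} is an increasing bijection $H$ of $[0,\infty)$ that is locally Lipschitz on $(0,\infty)$. Its \emph{conjugate} is the scale $H^*(y):=1/H(1/y)$, with $H^*(0):=0$. Clearly $H^{**}=H$.

A \emph{profile} is a bounded nonincreasing function $u:(0,\infty)\to[0,\infty)$ that vanishes for large arguments. Its area is $\A(u):=\int_0^\infty u(t)\,\dd t$. The map $(t,y)\mapsto(H(t),H^*(y))$ sends the region under $u$ to the region under the profile $u_H:=H^*\circ u\circ H^{-1}$. We have
\begin{equation}\label{eq:image}
\A(u_H)=\int_0^\infty H^*(u(t))\,\dd H(t),\qquad u_{C\circ B}=(u_B)_C .
\end{equation}

For $K\ge1$, call a scale $H$ \emph{$K$-admissible} if, for all $s,t$ outside a null set,
\begin{align}
KtH'(t)&\le H(t),\label{eq:adm1}\\
H'(t)&\le KH'(s)\quad\text{whenever } s\le t.\label{eq:adm2}
\end{align}
Every concave scale is $1$-admissible.

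\begin{lemma}[Area inequality]\label{lem:area}
Suppose that $H$ or $H^*$ is $K$-admissible. Then every profile satisfies
\[
\A(u_H)\ge\min\{1,\A(u)\}^{1/K},
\]
and $\A(u)>1$ implies $\A(u_H)>1$.
\end{lemma}

\begin{IEEEproof}
Reflection in the diagonal preserves area and maps the region under a profile to the region under a profile, up to a null set. It also exchanges the roles of $H$ and $H^*$. We may therefore assume that $H$ is $K$-admissible.

\emph{Step 1: Reduction to area one.} Consider a profile with $n$ steps, equal to $1/h_j$ on $(t_{j-1},t_j]$ and to zero after $t_n$, where $0=t_0<\dots<t_n$ and $0<h_1\le\dots\le h_n$. For $1\le k\le n$, put
\[
\ell_k:=\sum_{j\le k}\frac{t_j-t_{j-1}}{h_j},\qquad
A_k:=\sum_{j\le k}\frac{H(t_j)-H(t_{j-1})}{H(h_j)} .
\]
Then $\A(u)=\ell_n$ and $\A(u_H)=A_n$. We prove by induction on $n$ that
\begin{equation}\label{eq:claim}
\ell_n\le1\quad\Longrightarrow\quad A_n\ge\ell_n^{1/K}.
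\end{equation}
By \eqref{eq:adm1}, $H(t)/t^{1/K}$ is nonincreasing. Hence $1/H(h)\ge\ell^{1/K}/H(\ell h)$ for $0<\ell\le1$. Replacing each $h_j$ by $\ell_nh_j$ shows that, for a given $n$, it suffices to treat $\ell_n=1$.

\emph{Step 2: Summation by parts.} Let $\ell_n=1$ and $z:=t_n$. Let $F$ be the distribution function that places mass $(t_j-t_{j-1})/h_j$ at $h_j$. Then $F=\ell_k$ on $[h_k,h_{k+1})$, and $F$ has mean $z$. Consequently,
\begin{equation}\label{eq:mean}
\int_0^zF(x)\,\dd x=\int_z^\infty(1-F(x))\,\dd x,
\end{equation}
and $\lambda:=F(z)>0$. The induction hypothesis, applied to the first $k$ steps, gives $A_k\ge\ell_k^{1/K}$ for $k<n$. (For $n=1$, nothing is needed.) With $A_0:=0$, we obtain
\begin{align*}
H(z)&=\sum_{j\le n}(A_j-A_{j-1})H(h_j)\\
&=A_nH(h_n)-\sum_{k<n}A_k\big(H(h_{k+1})-H(h_k)\big)\\
&\le A_nH(h_n)-\int_0^{h_n}F^{1/K}\,\dd H\\
&=(A_n-1)H(h_n)+\int_0^\infty(1-F^{1/K})\,\dd H .
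\end{align*}
Therefore
\begin{equation}\label{eq:key}
(A_n-1)H(h_n)\ge\int_0^z\!F^{1/K}\dd H-\int_z^\infty\!(1-F^{1/K})\,\dd H .
\end{equation}

\emph{Step 3: Comparison of the two integrals.} Let $\sigma$ be the essential infimum of $H'$ on $(0,z)$. On this interval $F\le\lambda$, so almost everywhere
\[
F^{1/K}H'\ge\lambda^{1/K-1}F\cdot\sigma .
\]
On $(z,\infty)$, we have $F\ge\lambda$, and $H'\le K\sigma$ by \eqref{eq:adm2}. The derivative of $y^{1/K}$ on $[\lambda,1]$ is at most $\lambda^{1/K-1}/K$. Hence, almost everywhere on $(z,\infty)$,
\[
(1-F^{1/K})H'\le\lambda^{1/K-1}(1-F)\cdot\sigma .
\]
By \eqref{eq:mean}, the right side of \eqref{eq:key} is nonnegative. Thus $A_n\ge1$, which proves \eqref{eq:claim}.

\emph{Step 4: General profiles.} The area $\A(u_H)$ is monotone in $u$. A nonzero profile $u$ dominates step profiles whose areas approach $\min\{1,\A(u)\}$ from below, so \eqref{eq:claim} gives the first assertion. If $\A(u)>1$, apply it to $u/\A(u)$. This profile is strictly smaller than $u$ wherever $u>0$, so $\A(u_H)>1$.
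\end{IEEEproof}

\begin{lemma}[Capacities as areas]\label{lem:link}
Assume \eqref{eq:profit}. Extend $D$ from $[\pu,\infty)$ to a scale in any way, and define the profile
\begin{equation}\label{eq:u}
u(t):=\frac1pM\Big(\frac{LQ(t)}{\copt}\Big).
\end{equation}
Then $\A(u)=1$ and $u\le1/\pu$. For $a\ge1$, the scale $H(t)=D(t)^a$ satisfies $\A(u_H)=(\Lambda_a/\copt)^a$.
\end{lemma}

\begin{IEEEproof}
Equation \eqref{eq:opt} says that $\A(u)=1$. Since $\copt\ge c_0$, the argument of $M$ in \eqref{eq:u} is at most $g_0$, so $u\le1/\pu$. For $y\le1/\pu$, \eqref{eq:cb} gives $D^*(y)=M^{-1}(py)/L$. Hence $D^*(u(t))=Q(t)/\copt$. As $H^*=(D^*)^a$, \eqref{eq:image} yields
\[
\A(u_H)=\copt^{-a}\int_0^\infty Q(t)^a\,\dd\big(D(t)^a\big).
\]
Substituting $x=D(t)$ and $Q(t)=S(x)$ completes the proof.
\end{IEEEproof}

We will construct counterexamples with two-point premiums and then smooth them. Multiplying $f$ and $p$ by the same constant does not change \eqref{eq:srt}--\eqref{eq:cb}, so $f$ need not be normalized in these constructions.

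\begin{lemma}[Stability]\label{lem:stab}
Fix $L,\pu,p,\gb,\vb$. Let $f_n,f$ be positive integrable functions on $(0,\gb)$ with $f_n\to f$ in $L^1$ and $p<\pu\int_0^{\gb}gf(g)\,\dd g$. Let $V_n\to V$ in distribution on $[0,\vb]$. Then the corresponding values of $\ccb$ and $\copt$ converge.
\end{lemma}

\begin{IEEEproof}
We have $M_n\to M$ uniformly, so the strict inequality also holds for large $n$. Since $M$ is continuous and strictly increasing on $[0,\gb]$, we get $D_n\to D$ uniformly on $[\pu,\pu+\vb]$. The function $D$ is continuous, so $\ccb$ converges. Also $Q_n\to Q$ almost everywhere, which gives $R_n\to R$ pointwise by bounded convergence. Each $R_n$ is nonincreasing and $R$ is strictly decreasing near $\copt>L/\gb$. Hence the roots of \eqref{eq:opt} converge.
\end{IEEEproof}

Every distribution on $[0,\vb]$ is a weak limit of distributions with positive $C^\infty$ densities on that interval. Lemma~\ref{lem:stab} thus lets us pass from two-point premiums to smooth ones.

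\section{Proofs for Section~\ref{sec:main}}
\subsection{Proof of Theorem~\ref{thm:general}}
Equations \eqref{eq:opt} and \eqref{eq:cb} involve $M$ only on $[0,g_0]$. In this proof we may therefore redefine $M(g):=M(g_0)(g/g_0)^{e_0}$ for $g>g_0$, so that $e(g)=e_0$ there. Formula \eqref{eq:cb} then extends $D$ to a scale.

The two functions in the theorem can be written as
\[
N_\pm(g)=g^{-a}M(g)\,e(g)^{\pm1}.
\]
With this formula, both are nondecreasing on $[g_0,\infty)$, because $e_0\ge a$. The hypotheses therefore hold on all of $(0,\infty)$.

Let $H=D^a$. At $t=p/M(g)$, we have $H(t)=(L/g)^a$. Differentiating gives
\[
\frac{tH'(t)}{H(t)}=\frac{a}{e(g)}\le\frac1K,\qquad H'(t)=\frac{aL^a}{p}N_-(g).
\]
Here $g$ decreases as $t$ increases. Thus $H$ is $K$-admissible if $N_-$ is $K$-almost increasing.

At $y=M(g)/p$, we have $H^*(y)=(g/L)^a$, and
\[
\frac{y(H^*)'(y)}{H^*(y)}=\frac{a}{e(g)}\le\frac1K,\qquad (H^*)'(y)=\frac{ap}{L^aN_+(g)}.
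\]
Here $g$ increases with $y$. Thus $H^*$ is $K$-admissible if $N_+$ is $K$-almost increasing. In either case, Lemmas~\ref{lem:area} and~\ref{lem:link} give $\copt\le\Lambda_a$.

Finally, let $I(x):=\int_0^xS(y)\,\dd y\ge xS(x)$. Then
\[
(\ccb)^a=\int_0^\infty aI(x)^{a-1}S(x)\,\dd x\ge\Lambda_a^a .
\]
If $V$ is not constant, then $0<S<1$ on some interval. Since $S=1$ on $[0,c_0)$, we have $I(x)>xS(x)$ on that interval, so the inequality is strict for $a>1$. The remaining relations in \eqref{eq:chain} were noted at \eqref{eq:opt}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:flat}}
For $\delta<1$, put $K:=(1+\delta)/(1-\delta)$. Then $\delta\le\delta^\star$ is equivalent to $K\le\sqrt2$.

\begin{IEEEproof}[Sufficiency]
We have $a=2/K^2\in[1,2]$, with $a>1$ if $\delta<\delta^\star$. By \eqref{eq:flat}, $M(g)\le(1+\delta)r_0g^2/2$ on $(0,g_0]$, so $e(g)\ge2/K=aK$. The factor $g^{2-a}$ is nondecreasing, and any two values of $f$ on $(0,g_0]$ have ratio at most $K$. Hence $N_+$ is $K$-almost increasing, and Theorem~\ref{thm:general} applies.
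\end{IEEEproof}

\begin{IEEEproof}[Size of the gap]
For any $b\ge1$, a change of variables in \eqref{eq:Lambda} gives
\[
\Lambda_b^b=c_0^b+\epsilon\int_0^\infty\Prob(\widetilde V>v)^b\,(D^b)'(\pu+\epsilon v)\,\dd v .
\]
The function $D$ is $C^2$ on $[\pu,\infty)$, and $(D^b)'(\pu)=bc_0^b/(e_0\pu)$. Since $\widetilde V$ is bounded,
\[
\Lambda_b=c_0+\frac{\epsilon c_0}{e_0\pu}\int_0^\infty\Prob(\widetilde V>v)^b\,\dd v+O(\epsilon^2).
\]
Subtract the case $b=a$ from the case $b=1$. The coefficient $\beta$ is positive because $a>1$ and $\widetilde V$ is not constant.
\end{IEEEproof}

\begin{IEEEproof}[Sharpness]
We may assume $\delta<1$. Since $K^2>2$, there is $s\in(0,1)$ with $K^2s>1+s$. We can then choose $b$ with
\begin{equation}\label{eq:b}
\frac{s}{1-s}<b<\frac{K^2s^2}{1-s^2}.
\end{equation}
Take $L=p=1$, $\gb=2$, and a small $\theta>0$. Let the unnormalized density $f$ equal $K$ on $(0,s)\cup(1-\theta,1)$ and $1$ elsewhere on $(0,2)$. Set
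\[
\pu:=\frac1{M(1+b\theta)},\qquad v:=\frac1{M(1-\theta)}-\pu .
\]
Then $g_0=1+b\theta<\gb$, so \eqref{eq:profit} holds. Let $V=v$ with probability $s$, and $V=0$ otherwise. By \eqref{eq:cb},
\[
\ccb=\frac{1-s}{1+b\theta}+\frac{s}{1-\theta}=1+\big(s-(1-s)b\big)\theta+O(\theta^2).
\]

Put $m:=(Ks^2+1-s^2)/2$. We have $M(s)=Ks^2/2$, $M(1)=m+O(\theta)$, and
\begin{align*}
M(1+b\theta)&=M(1)+b\theta+O(\theta^2),\\
M(1-\theta)&=M(1)-K\theta+O(\theta^2).
\end{align*}
It follows that
\begin{align*}
R(1)&=\pu M(1)+vM(s)\\
&=1-\frac{b\theta}{m}+\frac{(K+b)Ks^2\theta}{2m^2}+O(\theta^2)\\
&=1+\frac{K^2s^2-b(1-s^2)}{2m^2}\,\theta+O(\theta^2).
\end{align*}
By \eqref{eq:b}, for small $\theta$ we get $\ccb<1$ and $R(1)>p$. Hence $\ccb<1<\copt$.

Now approximate $f$ in $L^1$ by $C^\infty$ functions with values in $[1,K]$, and approximate $V$ by smooth distributions. The strict inequality persists by Lemma~\ref{lem:stab}. The approximants satisfy \eqref{eq:flat} with $r_0=(1+K)/2$, and normalization only rescales $r_0$ and $p$.
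\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:lc}}
Fix $g\in(0,\gb)$ and let $\lambda:=gf'(g)/f(g)$. The derivative of $\log(M^2/(g^3f))$ with respect to $\log g$ is $2e(g)-3-\lambda$. We must show that it is nonnegative, which is clear if $\lambda\le-3$. Log-concavity gives $f(gy)\le f(g)\exp(\lambda(y-1))$, so
\[
\frac1{e(g)}=\int_0^1y\,\frac{f(gy)}{f(g)}\,\dd y\le J:=\int_0^1y\exp(\lambda(y-1))\,\dd y .
\]
If $\lambda\ge0$, then $J\le1/2$. Using $y\le\exp(y-1)$, we also get $J\le1/(1+\lambda)$. Hence $2e(g)\ge2+(1+\lambda)$.

If $-3<\lambda<0$, expand the exponential and use $(k+2)!\ge2\cdot3^k$ to obtain
\[
J=\sum_{k\ge0}\frac{|\lambda|^k}{(k+2)!}\le\frac{3}{2(3+\lambda)} .
\]
Hence $2e(g)\ge\frac43(3+\lambda)>3+\lambda$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:regular}}
\begin{IEEEproof}[Necessity]
The function $s\mapsto M(sg_0)/M(g_0)$ has value $1$ and derivative $e_0<1$ at $s=1$. We can therefore choose $s\in(0,1)$ and $b$ with
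\[
s<b<M(sg_0)/M(g_0).
\]
Let $V=\epsilon$ with probability $s$, and $V=0$ otherwise. Put $c:=c_0(1+b\epsilon/(e_0\pu))$. As $\epsilon\to0$,
\begin{align*}
\ccb&=c_0\big(1+s\epsilon/(e_0\pu)\big)+o(\epsilon),\\
R(c)&=\pu M(L/c)+\epsilon M(sL/c)\\
&=p+\epsilon\big(M(sg_0)-bM(g_0)\big)+o(\epsilon).
\end{align*}
Thus $\ccb<c<\copt$ for a sufficiently small $\epsilon\le\vb$. Lemma~\ref{lem:stab} gives a smooth distribution with the same strict ordering.
\end{IEEEproof}

\begin{IEEEproof}[Sufficiency and the lower bound]
Extend $D$ by $D(t):=c_0t/\pu$ on $[0,\pu]$. Define the scale
\[
B(t):=\begin{cases}e_0t,&t\le\pu,\\ t+(e_0-1)\pu,&t\ge\pu,\end{cases}
\]
and let $C:=D\circ B^{-1}$. On $[0,e_0\pu]$, the function $C$ is linear with slope $c_0/(e_0\pu)$, which is the right derivative of $D$ at $\pu$. Beyond that point, $C$ is a translate of $D$ on $[\pu,\infty)$. By regularity, $C$ is a concave scale.

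Let $u$ be the profile \eqref{eq:u}. By \eqref{eq:image} and Lemmas~\ref{lem:area} and~\ref{lem:link},
\begin{equation}\label{eq:viaB}
\frac{\ccb}{\copt}=\A\big((u_B)_C\big)\ge\min\{1,\A(u_B)\},
\end{equation}
and the ratio exceeds $1$ if $\A(u_B)>1$.

Since $Q=1$ on $(0,\pu)$, we have $u=\ell/\pu$ there for some $\ell\in(0,1]$. Hence $\int_{\pu}^\infty u=1-\ell$. For $y\le1/\pu$, we have $B^*(y)=y/(1+(e_0-1)\pu y)$. Therefore
\begin{equation}\label{eq:AB}
\A(u_B)=\frac{e_0\ell}{1+(e_0-1)\ell}+\int_{\pu}^\infty\!\frac{u(t)\,\dd t}{1+(e_0-1)\pu u(t)} .
\end{equation}

Suppose that $e_0\ge1$. The denominator in the integral is at most $1+(e_0-1)\ell$, so
\[
\A(u_B)\ge\frac{e_0\ell+1-\ell}{1+(e_0-1)\ell}=1 .
\]
If $V$ is not constant, then $0<u<\ell/\pu$ on an interval, and the inequality is strict for $e_0>1$. This proves part~2.

Suppose that $e_0<1$. The denominator in the integral is now at most $1$. With $y:=1-(1-e_0)\ell>0$, we obtain
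\begin{align*}
\A(u_B)&\ge\frac{e_0\ell}{y}+1-\ell=1-\frac{1+e_0-y-e_0/y}{1-e_0}\\
&\ge1-\frac{(1-\sqrt{e_0})^2}{1-e_0}=\frac{2\sqrt{e_0}}{1+\sqrt{e_0}},
\end{align*}
where we used $y+e_0/y\ge2\sqrt{e_0}$. Together with \eqref{eq:viaB}, this proves \eqref{eq:ratio}.
\end{IEEEproof}

\begin{IEEEproof}[Sharpness of the lower bound]
Fix $e_0\in(0,1)$, and take $L=\pu=1$ and $\gb=2/e_0$. Let $\chi$ be a smooth convex function that vanishes on $(-\infty,0]$ and is a polynomial of degree two on $[1,\infty)$. For large $X$, define
\[
\varphi(x):=x+1-e_0+\chi(x-X),\qquad x\ge e_0/2,
\]
and let $M(g):=p/\varphi(1/g)$. The corresponding density is $f(g)=px^3\varphi'(x)/\varphi(x)^2$ with $x=1/g$. It is positive and extends smoothly to $g=0$, and we choose $p$ to normalize it.

Since $\varphi(e_0)=1$, we have $c_0=e_0$ and $g_0=1/e_0<\gb$. The elasticity at $g_0$ is $e_0\varphi'(e_0)/\varphi(e_0)=e_0$, as required. The demand $D=\varphi^{-1}$ is concave, so generation is regular.

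Put $h:=1+\sqrt{e_0}$ and $c:=e_0+\sqrt{e_0}$, so that $\varphi(c)=h$. Let $V=v:=(1-1/h)\varphi(X)$ with probability $s:=c/X$, and $V=0$ otherwise. Then
\[
R(c)=\frac{p}{\varphi(c)}+\frac{vp}{\varphi(X)}=p,
\]
so $\copt=c$. For large $X$, we have $1+v\le\varphi(X)$, and hence $D(1+v)=e_0+v$. As $X\to\infty$,
\[
\ccb=e_0+sv\longrightarrow e_0+c(1-1/h)=2e_0 .
\]
The ratio $\ccb/\copt$ thus tends to $2\sqrt{e_0}/(1+\sqrt{e_0})$. For each $X$, Lemma~\ref{lem:stab} lets us smooth $V$ with an arbitrarily small change in the ratio.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:high}}
\begin{IEEEproof}[Balance]
We have $\int_0^\infty M(L/x)\,\dd x=\E[G\cdot L/G]=L$ and $\int_0^\infty Q(t)\,\dd t=\E[W]$. By Tonelli's theorem, \eqref{eq:cball} and \eqref{eq:optall} give
\begin{align*}
\int_0^\infty\ccb(p)\,\dd p&=\E[W]\int_0^\infty M(L/x)\,\dd x=L\,\E[W],\\
\int_0^\infty\copt(p)\,\dd p&=\int_0^\infty R(c)\,\dd c=L\int_0^\infty Q(t)\,\dd t .
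\end{align*}
The two integrals agree.
\end{IEEEproof}

\begin{IEEEproof}[Reversal]
Fix $p$ and assume $\ccb>0$, since otherwise there is nothing to prove. Let $x_0:=L/\gb$ and $c:=\min\{\ccb,q^\star x_0\}$. It suffices to show that $\copt\ge c$, because $\copt<q^\star x_0$ then forces $c=\ccb$.

The profile $u(x):=Q(p/M(L/x))/\ccb$ has area one and is constant on $(0,x_0]$. Hence $u\le1/x_0$.

Define $Z(x):=w(c/x)$ for $x\ge x_0$, and extend $Z$ linearly to $Z(0)=0$. With $\rho(q):=q\,w(q)$, we have $Z(x)=(x/c)\rho(c/x)$ for $x\ge x_0$, where $c/x\le q^\star$. Concavity of $\rho$ makes $Z$ concave on $[x_0,\infty)$. Monotonicity of $\rho$ makes $Z(x)/x$ nonincreasing, so the slope of $Z$ does not increase at $x_0$. Thus $Z$ is increasing and concave, and $Z(x)+\theta x$ is a concave scale for each $\theta>0$. Lemma~\ref{lem:area} gives
\[
1\le\int_{\{u>0\}}\frac{Z'(x)+\theta}{Z(1/u(x))}\,\dd x .
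\]
The domain is bounded and the denominator is at least $Z(x_0)>0$, so we may let $\theta\to0$.

Where $u(x)>0$, we have $1/u(x)\ge x_0$ and $cu(x)\le Q(p/M(L/x))$. Therefore
\[
Z(1/u(x))=w(cu(x))\ge\frac{p}{M(L/x)} .
\]
It follows that
\[
p\le\int_0^\infty M(L/x)Z'(x)\,\dd x=\E[G\,Z(L/G)] .
\]
For every $c'\le x_0$, the real-time price is $w(c'G/L)$, so $R(c')=\E[G\,w(c'G/L)]$. The last display thus reads $p\le R(c)$. Since $w$ is strictly decreasing, $R(c')>p$ for all $c'<c$. Hence $\copt\ge c$.
\end{IEEEproof}

\section{Proof for Section~\ref{sec:ext}}
\begin{IEEEproof}[Proof of Corollary~\ref{cor:tv}]
A change of variables in \eqref{eq:agg} gives
\[
M(g)=\frac1T\sum_{\tau=1}^T\E[G_\tau\ind\{G_\tau\le gL_\tau\}] .
\]
With a common utility price, the value distribution $Q$ is the same in every period. The average real-time revenues per unit of capacity are therefore $\pu M(1/c)$ and $\int_0^\infty M(Q(t)/c)\,\dd t$. A buyer with value $t$ who rents $x$ has average marginal benefit $tM(1/x)$. Hence \eqref{eq:srt}--\eqref{eq:cb} hold with $L=1$ and $\gb=\max_\tau\gb_\tau/L_\tau$, and the cost assumption gives $g_0<\gb$.

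The aggregate $f$ may have finitely many jumps, but it is bounded above and away from zero on compact subintervals of $(0,\gb)$. So $D$ and its powers are still locally Lipschitz, and the derivative formulas in the proof of Theorem~\ref{thm:general} hold almost everywhere. This is all that Lemma~\ref{lem:area} requires. The proofs of Theorem~\ref{thm:general} and of part~1 of Theorem~\ref{thm:flat} therefore apply unchanged.
\end{IEEEproof}

\end{document}
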